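# Optimal regret for every side observation sequence in linear bandit problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Side observations can make a bandit problem much easier, and Wang, Kulkarni and Poor asked which property of the side observation sequence is responsible. We answer this question for mean rewards that are affine in a parameter ranging over a compact convex subset of $\mathbb R^d$. For every individual sequence and every horizon $T$, the minimax regret equals an explicit quantity $\omega_T$, up to an additive constant and factors polynomial in $d$ and $\log T$. This quantity is the regret that must be paid, for the hardest pair of parameters, before the two can be told apart. No distribution, gap, margin or diversity condition is assumed.

A single scheme, which has one input $b\ge1$ and does not know the sequence, has regret of order $b+\omega_t^2/b$ at all times $t$, up to the same factors. This trade-off is optimal. It follows that subpolynomial regret is possible exactly when $\omega_t$ is subpolynomial, and that one scheme attains it on all such sequences.

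*Keywords:* Bandit problem; Side information; Individual sequence; Minimax regret; Two-point method; Allocation rule; Evenly distributed

## 1. Introduction

A player chooses repeatedly among several arms. At time $t$ the player sees a side observation $x_t$, pulls an arm $A_t$, and receives a noisy reward with mean $\mu_\theta(x_t,A_t)$. The parameter $\theta\in\Theta$ is unknown, and the regret after $t$ pulls is

$$G_t(\theta)=\sum_{s=1}^t\Big(\max_a\mu_\theta(x_s,a)-\mu_\theta(x_s,A_s)\Big).$$

The side observations determine which decisions must be made. They also determine what can be learned beforehand, and at what price. We measure the difficulty of a particular sequence $\mathbf x=(x_1,x_2,\dots)$ by

$$R_T^*(\mathbf x)=\inf_{\text{rules}}\ \sup_{\theta\in\Theta}\ \mathsf E_\theta\{G_T(\theta)\},\tag{1.1}$$

where the rule may know all of $\mathbf x$ in advance. Our goals are to determine (1.1) for every $\mathbf x$, and to find out how nearly it can be attained without that knowledge.

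### 1.1. Uniformly good rules

Call a function *subpolynomial* if it is $o(t^\alpha)$ for every $\alpha>0$. The uniformly good rules of Lai and Robbins [13] are those with subpolynomial expected regret at every parameter. We mainly require this of the supremum over $\Theta$, and return to a fixed parameter in Section 5.

Such rules need not exist. For linear rewards, regret $d\sqrt T$ is attainable on all sequences up to logarithms [1], and is unavoidable on some [5]. These results do not identify the sequences on which one can do better.

### 1.2. Bandit problems with side information

Woodroofe [22] discovered that i.i.d. side observations can remove the conflict between learning and control. Wang, Kulkarni and Poor [21] attributed the benefit to the even appearance of the side values, rather than to their randomness. For finitely many side values they gave sufficient evenness conditions, together with a much weaker necessary condition.

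Most later work on sharp rates assumes i.i.d. side observations. Logarithmic regret holds under margin and diversity conditions [2,8,9]. Optimal asymptotic constants are known for finite side spaces [11,19], and [20] gives non-asymptotic bounds in terms of such constants. Hao, Lattimore and Szepesvári [11] list the finite-time problem and continuous side spaces as open directions.

For general side processes, Blanchard, Hanneke and Jaillet [3] characterize when sublinear regret is possible with unrestricted rewards. They construct rules that succeed whenever any rule does, but their results concern consistency rather than rates. Gur and Momeni [10] find minimax rates for each arrival pattern of free reward samples in an unstructured bandit. The decision–estimation coefficient [7] bounds minimax regret for general model classes, but does not depend on the order of a given sequence. We know of no earlier characterization of (1.1) for individual sequences in linear bandits.

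Our answer has the form of a theorem of Donoho and Liu [6]. They showed that estimating a linear functional over a convex class is about as hard as the hardest two-point subproblem. We prove that the same principle governs adaptive allocation along an arbitrary sequence.

### 1.3. Examples of side observation sequences

Consider Woodroofe's model. Arm 1 has mean $x-\theta$, arm 2 has mean $0$, and $\Theta=[1/4,3/4]$. Appendix D derives the following statements from the main theorem.

**Example 1.** If $x_1,\dots,x_T$ are the points $1/T,2/T,\dots,1$ in decreasing order, then $R_T^*$ is at most polylogarithmic in $T$.

**Example 2.** If the same points arrive in increasing order, then $R_T^*$ is $T^{1/3}$ up to logarithmic factors.

**Example 3.** Let $x_t=t\alpha \bmod 1$, where $\alpha$ is irrational with irrationality exponent $\iota\in[2,\infty]$. Then

$$\limsup_{T\to\infty}\frac{\log(1+R_T^*)}{\log T}=\max\Big\{0,\ \frac12-\frac3{2\iota}\Big\}.$$

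The first two sequences have the same empirical distribution. All sequences in Example 3 are equidistributed, yet their exponents fill $[0,1/2]$. Relative frequencies therefore do not determine the value of side observations.

Section 2 defines the quantity that does. Sections 3, 4 and 5 treat a known sequence, an unknown sequence and a fixed parameter. Section 6 examines the hypotheses, and Section 7 concludes. The main proofs are in the appendices.

## 2. Formulations

### 2.1. Side information

The side space is arbitrary. Each side value $x$ offers a finite nonempty set of arms, whose size does not enter our bounds. The mean rewards are

$$\mu_\theta(x,a)=h(x,a)+\langle\theta,\varphi(x,a)\rangle,$$

where $h$ and $\varphi$ are known. We impose three regularity conditions.

- **R1:** $\Theta$ is a nonempty compact convex subset of the unit ball of $\mathbb R^d$.
- **R2:** $\|\varphi(x,a)\|\le1$ for all $x$ and $a$.
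- **R3:** The reward is $Y_t=\mu_\theta(x_t,A_t)+\xi_t$, where $\xi_t$ is standard Gaussian given the past, $x_t$ and $A_t$.

For the upper bounds, conditionally 1-sub-Gaussian noise suffices. Rules may be randomized. We write

$$\mu_t^\theta(a)=\mu_\theta(x_t,a),\qquad \varphi_t(a)=\varphi(x_t,a),\qquad \Delta_t^\theta(a)=\max_{a'}\mu_t^\theta(a')-\mu_t^\theta(a).$$

### 2.2. Separation cost and even distribution

A *plan* is a deterministic sequence of arms $p=(p_1,p_2,\dots)$. For a pair $\theta,\theta'\in\Theta$, its *information* and its *joint regret* are

$$I_t(p)=\sum_{s\le t}\langle\theta-\theta',\varphi_s(p_s)\rangle^2,\qquad J_t(p)=\sum_{s\le t}\big(\Delta_s^\theta(p_s)+\Delta_s^{\theta'}(p_s)\big).$$

**Definition 2.1** (*Separation cost*). Let $\tau(p)$ be the first $t\le T$ with $I_t(p)\ge1$, and let $\tau(p)=T$ if there is none. Put

$$\omega_T(\theta,\theta')=\min_pJ_{\tau(p)}(p),\qquad \omega_T=\sup_{\theta,\theta'\in\Theta}\omega_T(\theta,\theta').$$

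The number $\omega_T$ is a deterministic function of $x_1,\dots,x_T$ and is nondecreasing in $T$.

**Definition 2.2** (*Evenly revealing*). An infinite sequence is *evenly revealing* if $\omega_t$ is subpolynomial.

There is a second useful form of the cost. Let $\bar\theta=(\theta+\theta')/2$, and define the *stake*

$$D_t=\sum_{s\le t}\Big(\max_a\mu_s^\theta(a)+\max_a\mu_s^{\theta'}(a)-2\max_a\mu_s^{\bar\theta}(a)\Big).$$

Each term is nonnegative by convexity. Since the means are affine, every plan satisfies

$$J_t(p)=D_t+2\sum_{s\le t}\Delta_s^{\bar\theta}(p_s).\tag{2.1}$$

Let the *price* $P_t$ be the least value of the last sum among plans with $I_t(p)\ge1$, and let $P_t=\infty$ if there is no such plan. Distinguishing plans that separate the pair from those that do not gives

$$\omega_T(\theta,\theta')=\min\Big\{D_T,\ \min_{t\le T}(D_t+2P_t)\Big\}.\tag{2.2}$$

Thus $\omega_T$ is small when each pair can be separated cheaply before much depends on which of the two is true.

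## 3. Case 1: the sequence is known in advance

### 3.1. Lower bound

**Theorem 3.1.** *For every sequence, every rule and every pair $\theta,\theta'\in\Theta$,*

$$\mathsf E_\theta\{G_T(\theta)\}+\mathsf E_{\theta'}\{G_T(\theta')\}\ge\tfrac12\,\omega_T(\theta,\theta').$$

This is Le Cam's two-point argument, stopped at the separation time. The proof is in Appendix A.

### 3.2. Scheme achieving the lower bound

A matching upper bound faces two obstacles. Different pairs call for different plans, and an opportunity to learn may disappear before the player knows which pair matters. Algorithm 1 overcomes both without computing any plan.

**Algorithm 1** (*$A_t$, the decision at time $t$*)

*Inputs:* $b\ge1$ and $\delta\in(0,1]$.

*Variables:* Put $L_t=\log(8dt/\delta)$ and $M_t=1000\,d^2L_t^3$, and let

$$V_t=\mathrm{Id}+\sum_{s\le t}\varphi_s(A_s)\varphi_s(A_s)^{\mathsf T},\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}\varphi_s(A_s)\big(Y_s-h(x_s,A_s)\big).$$

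Initially $C_0=\Theta$ and $r_0=0$. The centroid of a convex set is taken within its affine hull.

1. If $t=1$ or $\det V_{t-1}>2\det\bar V$, start a new *phase*. Set $\bar V=V_{t-1}$ and
$$C_t=C_{t-1}\cap\big\{\theta:\|\theta-\hat\theta_{t-1}\|_{\bar V}\le\tfrac52\sqrt{dL_t}\big\}.$$
If this set is empty, let $C_t$ consist of the centroid of $C_{t-1}$. If no new phase starts, set $C_t=C_{t-1}$.
2. Let $c_t$ be the centroid of $C_t$, and set $\lambda_t=b+r_{t-1}/M_t$.
3. Give each arm the width and the bonus
$$w_t(a)=\max_{\theta,\theta'\in C_t}\langle\theta-\theta',\varphi_t(a)\rangle,\qquad f_t(a)=\lambda_tw_t(a)^2\,\mathbf 1\{w_t(a)\ge1/\lambda_t\}.$$
4. Pull an arm $A_t$ that maximizes $\mu_t^{c_t}(a)+f_t(a)$.
5. Set $r_t=\max\{r_{t-1},\ \max_{\theta\in C_t}G_t(\theta)\}$.

**Theorem 3.2.** *Let the side observations be generated in any manner, possibly depending on $\theta$ and on past pulls and rewards. There is an absolute constant $K$ such that, on every sample path of Algorithm 1 and for every $t$,*

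$$r_t\le K\,d^3L_t^6\,\big(b+\omega_t^2/b\big),\tag{3.1}$$

$$r_t\le K\big(d^2L_t^2\,b+dL_t^{3/2}\sqrt t\,\big).\tag{3.2}$$

*Under the true parameter $\theta$, with probability at least $1-\delta$ we have $G_t(\theta)\le r_t$ for all $t$. Moreover, $\mathsf E_\theta\{G_t(\theta)\}\le\mathsf E_\theta\{r_t\}+4\delta t$.*

Taking $b=1+\omega_T$ and $\delta=1/T$, and using Theorem 3.1, we obtain the main result.

**Theorem 3.3** (Two-point principle). *Under* R1–R3*, for every sequence $\mathbf x$ and every $T$,*

$$\tfrac14\,\omega_T\ \le\ R_T^*(\mathbf x)\ \le\ K'd^3\log^6(8dT)\,(1+\omega_T),$$

*where $K'$ is an absolute constant. The rule attaining the upper bound uses no advance knowledge of $\mathbf x$ other than the number $\omega_T$.*

The idea of the proof is as follows. The bonus makes the scheme buy information whenever its price is below about $\lambda_t$. Hence no cheap plan could have learned much more than the scheme did about the parameters remaining in $C_t$. Nearby points of $C_t$ are therefore not separated by their best plan, so their stake is at most $\omega_t$. Stakes are second differences of the optimal cumulative reward. That function is thus nearly affine on $C_t$, and the arms that are best at the centroid are nearly best throughout $C_t$. Appendix B gives the details.

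Several ingredients are borrowed. The ellipsoids and determinant phases come from [1]. A bonus quadratic in the width appears in reward-biased maximum likelihood [12], and trading regret against information is the theme of [15,18]. Centroids of knowledge sets are used in contextual search [16]. A comparison between the data of one rule and those of all others appears in [17], for randomly perturbed side observations.

## 4. Case 2: the sequence is not known in advance

### 4.1. One scheme for all sequences

With $b=1$, Algorithm 1 needs no information about the sequence. By Theorems 3.1 and 3.2, its regret is at most $(1+R_t^*)^2$, up to the factors in (3.1). This gives an evenness condition that is both necessary and sufficient.

**Theorem 4.1** (Necessary and sufficient condition). *For an infinite sequence $\mathbf x$, the following are equivalent.*

*(a) The sequence is evenly revealing.*

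*(b) $R_T^*(\mathbf x)$ is subpolynomial.*

*(c) For Algorithm 1 with $b=1$ and $\delta=1/T$, the quantity $\sup_\theta\mathsf E_\theta\{G_T(\theta)\}$ is subpolynomial in $T$.*

*When these hold, Algorithm 1 with $b=1$ and a fixed $\delta$, which uses no horizon, has subpolynomial regret with probability at least $1-\delta$.*

**Proof.** Theorem 3.2 shows that (a) implies both (c) and the last assertion. Statement (c) implies (b) by (1.1), and (b) implies (a) by Theorem 3.1. ∎

The same proof works with "polylogarithmic" in place of "subpolynomial".

Partial knowledge is also covered. Suppose the sequence is known to lie in a set $S$, and take $b=1+\sup_S\omega_T$. Then the minimax regret over $S$ is $\sup_S\omega_T$, in the sense of Theorem 3.3. This holds both when the sequence is announced beforehand and when an adversary selects it within $S$ while watching the play.

### 4.2. Lower bound

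The term $\omega_t^2/b$ cannot be improved, even with two arms and one parameter. Let $\Theta=[-1,1]$, and let a side value $(\alpha,\beta)\in[0,1]\times\mathbb R$ offer the means $0$ and $\alpha\theta+\beta$.

**Theorem 4.2** (Optimality of the trade-off). *Let $1\le b\le W$, let $n\ge W^4/b^2$ be an integer, and put $T=2n$. There are sequences $\mathbf x$ and $\mathbf x'$, with $\omega_T(\mathbf x)=0$ and $\omega_T(\mathbf x')\le12W$, that have the following property. If a rule sees $x_t$ only at time $t$ and has worst-case expected regret at most $b$ on $\mathbf x$, then its worst-case expected regret on $\mathbf x'$ is at least $W^2/(64b)$.*

The restriction $W^2/b\le\sqrt n$ reflects (3.2).

**Corollary 4.1.** *Consider rules that do not know the sequence and guarantee expected regret at most $\rho\,(1+\omega_T)$ on every sequence. In every model, $\rho=T^{1/6}$ is attainable up to factors polynomial in $d$ and $\log T$. In the model above, $\rho$ must be at least a constant times $T^{1/6}$.*

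Both statements are proved in Appendix C. A trade-off of similar shape, between the regrets relative to different arms, was found by Lattimore [14].

## 5. Case 3: a fixed parameter

A hard pair should not matter if it can be distinguished cheaply from the true parameter $\theta^*$. Algorithm 1 already has this property.

**Definition 5.1** (*Local separation cost*). Let $U_t$ be the set of $\theta\in\Theta$ such that, for the pair $(\theta^*,\theta)$,

$$I_s(p)\le50M_tL_t+6J_s(p)/b\qquad\text{for all plans }p\text{ and all }s\le t.$$

Put $\omega_t^{\rm loc}=\max_{s\le t}\ \sup_{\theta,\theta'\in U_s}\omega_s(\theta,\theta')$.

Against a parameter in $U_t$, information beyond a polylogarithmic allowance costs at least $b/6$ per unit.

**Theorem 5.1.** *Under $\theta^*$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$G_t(\theta^*)\le Kd^3L_t^6\big(b+(\omega_t^{\rm loc})^2/b\big)\qquad\text{for all }t.$$

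*Conversely, on a fixed sequence, every rule has worst-case expected regret at least $\omega_t^{\rm loc}/4$ at time $t$ over the set $\bigcup_{s\le t}U_s$.*

The converse follows from Theorem 3.1. The upper bound is proved in Appendix B.

**Example 4.** Suppose that $|h|\le1$, and that under $\theta^*$ the best arm always leads by at least $\gamma>0$. Take $b\ge384/\gamma^2$. Let $\theta\in U_t$, and let $n$ count the times up to $t$ at which the best arm for $\theta^*$ is inferior for $\theta$.

At each such time some arm gives information at least $\gamma^2/4$, at joint regret at most $8$. At the other times there is a common best arm. Hence $n\gamma^2/4\le50M_tL_t+48n/b$, so $n\le400M_tL_t/\gamma^2$.

The plan that follows $\theta^*$ now shows that $\omega_t^{\rm loc}=O(d^2L_t^4/\gamma^2)$. The regret at $\theta^*$ is therefore polylogarithmic, whatever the value of $\omega_t$.

## 6. A note on the necessity of the hypotheses

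Table 1 collects the results. Additive constants and factors polynomial in $d$ and $\log T$ are omitted.

**Table 1.** Regret as a function of what is known about the sequence

| Knowledge of the sequence | Input $b$ | Regret | Lower bound |
|---|---|---|---|
| All of it, or only $\omega_T$ | $1+\omega_T$ | $\omega_T$ | Theorem 3.1, for every sequence |
| Membership in a set $S$ | $1+\sup_S\omega_T$ | $\sup_S\omega_T$ | Theorem 3.1, for every set |
| None | Any | $b+\min\{\omega_T^2/b,\sqrt T\}$ | Theorem 4.2, for a pair of sequences |

Three examples mark the limits of Theorem 3.3.

**Example 5** (*Convexity is needed*). Let $\Theta=\{e_1,e_2,e_3\}\subset\mathbb R^3$, and let arm $a\in\{1,2,3\}$ have mean $-\theta_a/(2\sqrt T)$. Each pair has a common best arm, so $\omega_T=0$. However, the three regrets sum to $\sqrt T/2$ on every path, and the three laws of the data are within total variation $1/4$ of one another. Hence $R_T^*\ge\sqrt T/12$.

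**Example 6** (*A factor $d^2$ is needed*). Let $d\ge8$, $\varepsilon=d^{-1/2}$, $\Theta=[-\varepsilon,\varepsilon]^d$, $n=\lceil d^2/16\rceil$ and $m=d^8$. In the first $n$ rounds, $h=0$ and the features form a $1/2$-net of the unit sphere. Then, for each coordinate $i$, there are $m$ rounds with means $0$ and $(\theta_i-z)/\sqrt m$, where $z$ runs through an equally spaced grid of $[-\varepsilon,\varepsilon]$.

Pairs at distance at least $2/\sqrt n$ can be separated at cost at most $4n$. Closer pairs have stake $O(n+\sqrt m/(\varepsilon n))$. Thus $\omega_T=O(d^{5/2})$.

Under any rule, the Kullback–Leibler (K-L) information between adjacent vertices of $\Theta$ averages at most $2\varepsilon^2(n/d+1)\le1/2$. Vertices differing in coordinate $i$ have stake of order $\varepsilon\sqrt m$ in block $i$. Assouad's lemma shows that $R_T^*$ is at least of order $d\varepsilon\sqrt m=d^{9/2}$. The best exponent of $d$ in Theorem 3.3 therefore lies between 2 and 3.

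**Example 7** (*The pair must depend on the sequence*). Let $\Theta$ be the unit disc, and let $v$ be a uniformly random unit vector. The first $n$ rounds offer one arm, with feature $v$. The next $n$ rounds offer the features $0$ and $v^\perp/(2\sqrt n)$. Take $h=0$.

A fixed pair at distance $u$ is separated for free except with probability $O(1/(u\sqrt n))$, and its stake is $O(u\sqrt n)$. Its expected separation cost is therefore $O(1)$.

Now let $\theta$ be uniform on the circle, independently of $v$. Apply Theorem 3.1 to $\theta$ and its reflection in the line through $v$. The expected regret of every rule is at least of order $\sqrt n$. So for random side processes, the two-point principle must be applied to the realized sequence.

## 7. Conclusions

For affine rewards and a convex parameter set, the difficulty of a side observation sequence is determined by the cost of separating two parameters in time. This one number is also all that a rule needs to know about the future. A rule that knows nothing pays at most its square, and the square is unavoidable. Since the upper bound holds path by path, it applies to every random side process.

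The results hold up to logarithmic factors. They do not distinguish bounded from logarithmic regret, and they do not recover the exact constants of [21]. For random side processes, the matching lower bound is conditional on the sequence. We make no claim of computational efficiency, and the best exponent of $d$ remains open.

## Appendix A. Proof of Theorem 3.1

Regard the arms actually pulled as a plan, with information $I_t$. For $\vartheta\in\{\theta,\theta'\}$ put

$$Z(\vartheta)=\sum_{t\le T}\Delta_t^\vartheta(A_t)\,\mathbf 1\{I_{t-1}<1\}.$$

On every path, $Z(\vartheta)\le G_T(\vartheta)$ and $Z(\theta)+Z(\theta')\ge\omega_T(\theta,\theta')$.

Retain the random seed of the rule and those rewards $Y_t$ for which $I_t<1$. Whether $Y_t$ is retained is decided before it is observed. If $I_{t-1}<1$, then all earlier rewards are retained. Hence both $Z$'s are functions of the retained data.

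Let $Q$ and $Q'$ be the laws of these data under $\theta$ and $\theta'$. By the chain rule, their K-L information is

$$\tfrac12\,\mathsf E_\theta\Big\{\sum_{t\le T}(I_t-I_{t-1})\mathbf 1\{I_t<1\}\Big\}\le\tfrac12 .$$

Pinsker's inequality gives $\int\min(\mathrm dQ,\mathrm dQ')\ge1/2$. Therefore

$$\mathsf E_\theta\{Z(\theta)\}+\mathsf E_{\theta'}\{Z(\theta')\}\ge\int\big(Z(\theta)+Z(\theta')\big)\min(\mathrm dQ,\mathrm dQ')\ge\tfrac12\,\omega_T(\theta,\theta').\qquad∎$$

## Appendix B. Proofs of Theorems 3.2 and 5.1

We use two published results.

**Lemma B.1** [1, Theorem 2]. *Let $\|\theta\|\le1$ and let the noise be conditionally 1-sub-Gaussian. For adaptively chosen features, with probability at least $1-\delta$,*

$$\|\hat\theta_t-\theta\|_{V_t}\le1+\sqrt{2\log(1/\delta)+\log\det V_t}\qquad\text{for all }t\ge0.$$

**Lemma B.2** (Minkowski–Radon; see [4]). *If $C\subset\mathbb R^d$ is compact and convex with centroid $c$, then $c+(c-\theta)/d\in C$ for every $\theta\in C$.*

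We also use summation by parts in the following form. If $\sum_{i\le s}a_i\le B_s$ for all $s\le t$, if $B_0=0$, and if $v_1\ge\dots\ge v_t\ge0$, then

$$\sum_{s\le t}a_sv_s\le\sum_{s\le t}(B_s-B_{s-1})v_s.\tag{B.1}$$

Write $w_s=w_s(A_s)$ and $H_t=100d^2L_t^2$, so that $M_t=10H_tL_t$. Note that $L_t>2$, $\lambda_t\ge b\ge1$ and $w_t(a)\le2$. The sets $C_t$ are nonempty, compact, convex and decreasing. The five arguments below hold on every sample path.

**Argument 1.** *At most $2dL_t$ phases start by time $t$. Moreover,*

$$\sum_{s\le t}w_s^2\le H_t,\qquad \sum_{s\le t}\lambda_sw_s^2\le bH_t+\tfrac3{20}r_t.\tag{B.2}$$

**Proof.** We have $\log\det V_t\le d\log(1+t/d)\le dL_t$. Each new phase more than doubles $\det\bar V$, so there are at most $1+dL_t/\log2\le2dL_t$ phases.

At time $s$ we have $V_{s-1}\succeq\bar V$ and $\det V_{s-1}\le2\det\bar V$, which imply $V_{s-1}\preceq2\bar V$. The diameter of $C_s$ in the norm of $\bar V$ is at most $5\sqrt{dL_s}$. Thus

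$$w_s^2\le50\,dL_s\,q_s,\qquad\text{where }q_s=\|\varphi_s(A_s)\|^2_{V_{s-1}^{-1}}\le1.$$

Since $\sum_{s\le t}q_s\le2\sum_{s\le t}\log(1+q_s)=2\log\det V_t$, the first bound in (B.2) follows.

Next apply (B.1), with the convention $L_0=0$:

$$\sum_{s\le t}\frac{w_s^2}{M_s}\le\sum_{s\le t}\frac{L_s^2-L_{s-1}^2}{10L_s^3}\le\frac1{10L_1}+\frac15\sum_{s=2}^t\Big(\frac1{L_{s-1}}-\frac1{L_s}\Big)\le\frac3{20}.$$

The second bound now follows from $\lambda_s\le b+r_t/M_s$. ∎

**Argument 2.** *We have $r_t\le5\sqrt{M_tt}+3bH_t$. Moreover, every $\theta\in C_t$ satisfies*

$$\sum_{s\le t}\frac{\Delta_s^\theta(A_s)}{\lambda_s}\le2M_tL_t.\tag{B.3}$$

**Proof.** Every arm satisfies $w_s(a)\le f_s(a)+1/\lambda_s$. For $\theta\in C_s$ and any arm $a$, the choice of $A_s$ therefore gives

$$\mu_s^\theta(a)\le\mu_s^{c_s}(A_s)+f_s(A_s)+\frac1{\lambda_s}\le\mu_s^\theta(A_s)+2f_s(A_s)+\frac2{\lambda_s}.$$

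Since $C_s\subseteq C_{s-1}$, it follows that

$$r_s-r_{s-1}\le2\lambda_sw_s^2+2/\lambda_s\le10\lambda_s.\t{}\tag{B.4}$$

Let $\rho=\sqrt{M_tt}$, and let $s_0$ be the last $s\le t$ with $r_{s-1}\le\rho$. For $s_0<s\le t$ we have $\lambda_s\ge\rho/M_t$. Summing (B.4) from $s_0$ to $t$ and using (B.2),

$$r_t\le\rho+2+2tM_t/\rho+2bH_t+\tfrac3{10}r_t.$$

As $2\le\rho/2$, this proves the first assertion.

For the second, put $u_s=b+r_s/M_t$, so that $\lambda_s\ge u_{s-1}$. Because $M_s\ge10$, (B.4) gives $u_s\le2u_{s-1}$. Also $G_s(\theta)\le r_s$ for $s\le t$. By (B.1),

$$\sum_{s\le t}\frac{\Delta_s^\theta(A_s)}{\lambda_s}\le M_t\sum_{s\le t}\frac{u_s-u_{s-1}}{u_{s-1}}\le2M_t\log\frac{u_t}b.$$

The first assertion gives $u_t/b\le2+\sqrt t\le e^{L_t}$. ∎

The next argument says that a cheap plan learns little about the parameters that the scheme has not excluded.

**Argument 3.** *Let $\theta_0,\theta_1\in C_t$ and $0<y<1$. Put $\theta_y=(1-y)\theta_0+y\theta_1$ and $\bar y=\min\{y,1-y\}$. For every plan $p$ and every $t'\le t$,*

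$$\sum_{s\le t'}\langle\theta_1-\theta_0,\varphi_s(p_s)\rangle^2\le\frac1{\bar y}\Big(25M_tL_t+\frac6b\sum_{s\le t'}\Delta_s^{\theta_y}(p_s)\Big).\tag{B.5}$$

**Proof.** Fix $s\le t$. The points $\theta_0,\theta_y,\theta_1$ all lie in $C_s$. Let $v=w_s(p_s)$ and $e=|\langle\theta_1-\theta_0,\varphi_s(p_s)\rangle|$, so that $e\le v$. Let

$$S=\Delta_s^{\theta_y}(p_s)+\Delta_s^{\theta_0}(A_s)+\Delta_s^{\theta_1}(A_s).$$

We claim that

$$e^2\le4w_s^2+\frac{6S}{\bar y\lambda_s}.\tag{B.6}$$

There are three cases.

- *Suppose $v\le2w_s$.* Then $e^2\le4w_s^2$.

- *Suppose $v>2w_s$ and $v\ge3/\lambda_s$.* Then $f_s(p_s)=\lambda_sv^2$. Since $A_s$ was chosen,
$$\tfrac34\lambda_sv^2\le f_s(p_s)-f_s(A_s)\le\mu_s^{c_s}(A_s)-\mu_s^{c_s}(p_s)\le\Delta_s^{\theta_y}(p_s)+v+w_s.$$
Here $v+w_s\le\frac32v\le\frac12\lambda_sv^2$. Hence $e^2\le v^2\le4S/\lambda_s$.

- *Suppose $v<3/\lambda_s$.* The affine function $\psi(z)=\mu_s^{\theta_z}(p_s)-\mu_s^{\theta_z}(A_s)$ satisfies
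$$\psi(0)\le\Delta_s^{\theta_0}(A_s),\qquad\psi(1)\le\Delta_s^{\theta_1}(A_s),\qquad\psi(y)\ge-\Delta_s^{\theta_y}(p_s).$$
Its slope is therefore at most $S/\bar y$ in absolute value, so $e\le w_s+S/\bar y$. Multiply by $e$, and use $ew_s\le(e^2+w_s^2)/2$ and $e<3/\lambda_s$. This gives $e^2\le w_s^2+6S/(\bar y\lambda_s)$.

Thus (B.6) holds. Sum it over $s\le t'$, and apply (B.2), (B.3) and $\lambda_s\ge b$. Since $4H_t\le M_tL_t$, we obtain (B.5). ∎

Define

$$\Omega_t=\max_{s\le t}\ \sup_{\theta,\theta'\in C_s}\omega_s(\theta,\theta'),\qquad N_t=25M_tL_t+3\Omega_t/b.$$

Both are nondecreasing in $t$, and $\Omega_t\le\omega_t$.

**Argument 4.** *Fix $t$. For each $s\le t$, let $g_s$ be any arm that is optimal at time $s$ for the parameter $c_t$. Then every $\theta\in C_t$ satisfies*

$$\sum_{s\le t}\Delta_s^\theta(g_s)\le60L_tN_t\Omega_t.$$

**Proof.** Write $N=N_t$ and $\Omega=\Omega_t$. Take $\theta_0=\theta$ and $\theta_1=c_t+(c_t-\theta)/d$. By Lemma B.2, $\theta_1\in C_t$. We have $c_t=\theta_{y_0}$ with $y_0=d/(d+1)$.

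Each function $F_s(y)=\max_a\mu_s^{\theta_y}(a)$ is convex and piecewise affine on $[0,1]$. Let $F=\sum_{s\le t}F_s$, and let $\nu$ be the measure on $(0,1)$ formed by the jumps of $F'$. The line $y\mapsto\mu_s^{\theta_y}(g_s)$ supports $F_s$ at $y_0$, so its slope is at most $F_s'(y_0+)$. Consequently

$$\sum_{s\le t}\Delta_s^\theta(g_s)\le F(0)-F(y_0)+y_0F'(y_0+)=\int_{(0,y_0]}z\,\nu(\mathrm dz).\tag{B.7}$$

*A bound on second differences.* Suppose that $0<\eta\le\bar y$ and $4\eta^2N<\bar y$. We claim that

$$\int(\eta-|z-y|)^+\,\nu(\mathrm dz)=F(y-\eta)+F(y+\eta)-2F(y)\le\Omega.\tag{B.8}$$

The pair $(\theta_{y-\eta},\theta_{y+\eta})$ lies in $C_t$. Let $p$ attain its separation cost at horizon $t$, and let $\tau=\tau(p)$. Then $J_\tau(p)\le\Omega$. By (2.1), the regret of $p$ under $\theta_y$ up to time $\tau$ is at most $\Omega/2$.

By Argument 3, the information of $p$ for this pair satisfies

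$$I_\tau(p)\le4\eta^2N/\bar y<1.$$

So $p$ does not separate the pair, and $\tau=t$. The middle expression in (B.8) is the stake $D_t$ of the pair, and $D_t\le J_t(p)\le\Omega$. This proves the claim.

*Covering the segment.* Choose a power of two $a_0\in[1/(8N),1/(4N))$. Applying (B.8) with $y=\eta=a_0$ gives

$$\int_{(0,a_0]}z\,\nu(\mathrm dz)\le\Omega.$$

Now let $a\in\{a_0,2a_0,\dots,1/4\}$, and let $E$ be either $[a,2a]$ or $[1-2a,1-a]$. Put $\eta=\frac13\sqrt{a/N}$. Then $\eta\le a$ and $4\eta^2N<a$, so (B.8) applies at every $y\in E$. It gives

$$\nu\big([y-\eta/2,\,y+\eta/2]\big)\le2\Omega/\eta.$$

At most $2a/\eta$ such intervals cover $E$. Hence

$$\nu(E)\le4a\Omega/\eta^2=36N\Omega.$$

On $[a,2a]$ the integrand in (B.7) is at most $2a$, and these numbers sum to at most $1$. Since $1-y_0=1/(d+1)\ge a_0$, the remaining interval $(1/2,y_0]$ is covered by at most $\log_2(d+1)$ of the sets $[1-2a,1-a]$. Thus (B.7) is at most

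$$\Omega+36N\Omega\big(1+\log_2(d+1)\big)\le60L_tN\Omega.\qquad∎$$

**Argument 5.** *For each $s$ there is an arm $g_s$, optimal at time $s$ for $c_s$, such that*

$$\Delta_s^\theta(A_s)\le\Delta_s^\theta(g_s)+3\lambda_sw_s^2\qquad\text{for all }\theta\in C_s.$$

**Proof.** If $f_s(A_s)=0$, then $A_s$ is itself optimal for $c_s$, and we take $g_s=A_s$.

Otherwise $w_s\ge1/\lambda_s$. Let $g_s$ be any optimal arm for $c_s$. The choice of $A_s$ forces $f_s(g_s)\le f_s(A_s)$, and hence $w_s(g_s)\le w_s$. Therefore

$$\mu_s^\theta(g_s)-\mu_s^\theta(A_s)\le f_s(A_s)+2w_s\le3\lambda_sw_s^2.\qquad∎$$

**Proof of Theorem 3.2.** Let $t'\le t$ and $\theta\in C_{t'}$. Divide the times up to $t'$ into phases. Within a phase the confidence set and its centroid are constant, and the set contains $\theta$.

Apply Argument 4 at the last time of each phase that does not exceed $t'$. Within that phase use the arms of Argument 5, and discard the nonnegative terms from earlier times. Summing over the phases and using Arguments 1 and 5,

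$$G_{t'}(\theta)\le120\,dL_t^2N_t\Omega_t+3bH_t+\tfrac9{20}r_t.$$

Maximizing over $t'$ and $\theta$, and rearranging, we get

$$r_t\le600\,d^2L_t^2\,b+6\cdot10^6\,d^3L_t^6\,\Omega_t+720\,dL_t^2\,\Omega_t^2/b.\tag{B.9}$$

Since $\Omega_t\le\omega_t$ and $2\omega_t\le b+\omega_t^2/b$, this proves (3.1). Argument 2 proves (3.2).

The radius in Lemma B.1 at time $t-1$ is at most $1+\sqrt{2dL_t}\le\frac52\sqrt{dL_t}$. So with probability at least $1-\delta$, the true parameter lies in every $C_t$, and its regret is at most $r_t$.

On every path, $|\Delta_s^\theta(a)-\Delta_s^{\theta'}(a)|\le4$ for $\theta,\theta'\in\Theta$. Comparing with a point of $C_t$ gives $G_t(\theta)\le r_t+4t$, which yields the bound on the expectation. ∎

**Proof of Theorem 5.1.** Work on the event that $\theta^*$ lies in every $C_t$. Apply Argument 3 with $\theta_0=\theta^*$, any $\theta_1\in C_t$, and $y=1/2$. Together with (2.1), this shows that $C_t\subseteq U_t$. Hence $\Omega_t\le\omega_t^{\rm loc}$, and (B.9) completes the proof. ∎

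## Appendix C. Proofs of Theorem 4.2 and Corollary 4.1

**Proof of Theorem 4.2.** Every round of $\mathbf x$ offers the means $0$ and $\theta-2$. The first arm is always best, so $\omega_T(\mathbf x)=0$. Put

$$\sigma=(32b)^{-1/2},\qquad\eta=2\sigma W^2/n,\qquad z_i=-\sigma+2\sigma i/n\quad(1\le i\le n).$$

Since $n\ge W^2$, we have $\eta\le1$. The sequence $\mathbf x'$ agrees with $\mathbf x$ for $n$ rounds. At time $n+i$ it offers the means $0$ and $\eta(\theta-z_i)$.

Consider a pair at distance $\varepsilon$ on $\mathbf x'$. If $\varepsilon\ge W^{-1/2}$, pulling the second arm in the first $\lceil W\rceil\le n$ rounds separates the pair at cost at most $6\lceil W\rceil\le12W$. Otherwise

$$D_T=\eta\sum_i\big(\tfrac\varepsilon2-|z_i-\bar\theta|\big)^+\le\frac{\eta\varepsilon}2\Big(\frac{\varepsilon n}{2\sigma}+1\Big)\le W.$$

Thus $\omega_T(\mathbf x')\le12W$.

In the first half, each pull of the second arm costs at least $1$. A rule with regret at most $b$ on $\mathbf x$ therefore makes at most $b$ such pulls in expectation, on either sequence. On $\mathbf x'$, the K-L information between the parameters $\pm2\sigma$ is then at most

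$$8\sigma^2(b+n\eta^2)\le\tfrac14+\tfrac1{32}<\tfrac12.$$

Their joint regret is at least $n\eta\sigma=W^2/(16b)$ on every path. As in Appendix A, one of the two expected regrets is at least a quarter of this. ∎

**Proof of Corollary 4.1.** Take $b=T^{1/6}$ and $\delta=1/T$. Use (3.1) when $\omega_T\le T^{1/3}$, and (3.2) otherwise. This gives the upper bound.

For the lower bound, let $T=2n$. We may assume $1\le\rho\le\sqrt n$. Apply Theorem 4.2 with $b=\rho$ and $W=\rho^{1/2}n^{1/4}$. It gives $W^2/(64\rho)\le13\rho W$, that is, $\rho^{3/2}\ge n^{1/4}/832$. For odd $T$, append a round in which both means are zero. ∎

## Appendix D. Verification of Examples 1–3

By Theorem 3.3 it suffices to estimate $\omega_T$. A pair at distance $\varepsilon\le1/2$ is separated by exactly $k=\lceil\varepsilon^{-2}\rceil$ pulls of arm 1. In (2.2),

$$D_t=\sum_{s\le t}\big(\tfrac\varepsilon2-|x_s-\bar\theta|\big)^+,$$

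and for $t\ge k$, the price $P_t$ is the sum of the $k$ smallest numbers $(\bar\theta-x_s)^+$ with $s\le t$.

*Example 1.* If $k\le T/4$, the first $k$ rounds separate the pair at no cost. Otherwise $\varepsilon^2<5/T$, and $D_T\le\frac\varepsilon2(\varepsilon T+1)\le3$.

*Example 2.* Pulling arm 1 whenever $x_t$ is at least the smaller parameter costs at most $k\varepsilon$ before separation. Hence the cost of the pair is $O(\min\{1/\varepsilon,\ \varepsilon^2T+1\})=O(T^{1/3})$.

Conversely, take $\bar\theta=1/2$ and $\varepsilon=T^{-1/3}$, with $T$ large. If $x_t\ge1/2$, then $D_t$ is of order $\varepsilon^2T$. If $x_t<1/2$, then $P_t\ge k(k-1)/(2T)$. Both bounds are of order $T^{1/3}$.

*Example 3, upper bound.* For $\iota=\infty$, use (3.2). Otherwise fix $m>\max\{\iota,3\}$, so that $|q\alpha-p|\ge c\,q^{1-m}$ for some $c>0$, all integers $p$ and all $q\ge1$. Constants below may depend on $\alpha$ and $m$.

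By equidistribution, there is a $t_0$ such that at least $t/5$ of the first $t$ terms exceed $3/4$ whenever $t\ge t_0$. Let $t=\min\{T,\max\{t_0,5k\}\}$. Then $t\varepsilon^2=O(1)$, and (2.2) gives

$$\omega_T(\theta,\theta')\le D_t\le\varepsilon n,$$

where $n$ counts the $s\le t$ with $|x_s-\bar\theta|<\varepsilon/2$.

Taking differences of these terms produces $n$ points of the unimodular lattice $\{(q,q\alpha-p):p,q\in\mathbb Z\}$ in the box $[-t,t]\times[-\varepsilon,\varepsilon]$. If the lattice points in the box are not collinear, Pick's theorem gives $n\le8t\varepsilon+2$. Otherwise they are multiples of one point $(q,q\alpha-p)$ with $q\ge1$, and

$$n\le1+2\min\{t/q,\ \varepsilon q^{m-1}/c\}=O\big(1+t^{1-1/m}\varepsilon^{1/m}\big).$$

In both cases $\varepsilon n=O(T^{1/2-3/(2m)})$. Now let $m$ decrease to $\max\{\iota,3\}$.

*Example 3, lower bound.* Only the case $\iota>3$ needs proof. Let $3<m<\iota$. There are infinitely many $q$ with $|q\alpha-p|\le q^{1-m}$ for some $p$. For a large such $q$, take $T=\lceil q^{2m/3}\rceil$ and $\varepsilon=T^{-1/2}$. Let $\bar\theta=x_{s_0}$, where $s_0$ is a fixed index with $x_{s_0}\in(0.4,0.6)$.

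No plan separates this pair before time $T$. The terms $x_{s_0+jq}$ with $0\le j\le T/(8q)$ lie within $\varepsilon/4$ of $\bar\theta$. Hence

$$\omega_T\ge D_T\ge\frac{\sqrt T}{32q}\ge\frac1{32}\,T^{1/2-3/(2m)}.$$

Letting $m$ increase to $\iota$ completes the verification. ∎
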